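# Speculative Trading under Prospect Theory with Negative Drift and Asymmetric Utility

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent with an S-shaped utility buys and later sells an indivisible asset whose price is a geometric Brownian motion, paying proportional costs and a fixed entry fee. Tse and Zheng solved this problem for a power utility with one exponent, a non-negative drift and a positive aspiration level. Keeping the aspiration level positive, we solve it for S-shaped utilities that are smooth away from zero and have a non-increasing elasticity, bounded away from one on gains. The drift is subject only to an upper bound, which for power utilities is the well-posedness condition. The purchase region is empty or an interval, and two first-order conditions determine it. For power utilities with a finite value at which gains grow strictly more slowly than the scale function, this structure holds for all costs and positive aspiration levels exactly when the loss exponent is at least the gain exponent. For equal exponents we give an explicit criterion for buying an asset with negative drift and setting a stop-loss, which answers a question of Tse and Zheng. We also extend the power case, with loss exponent at least the gain exponent and non-critical drift, to non-positive aspiration levels. There are then at most two purchase intervals, and two can occur.

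## 1 Introduction

Prospect Theory [12] describes individuals who measure outcomes from a reference point, avoid risk over gains and seek it over losses. For a speculator, the reference point depends on what was paid for the asset. The timing of a purchase therefore affects both the profit and the risk attitude with which the position is later managed.

Tse and Zheng [11] model this as a sequential optimal stopping problem with transaction costs. They prove that the agent buys on a half-line of prices, on a bounded interval, or not at all. Their proof differentiates a closed-form exit value, and it assumes a power utility with the same exponent on gains and losses, a non-negative drift and a positive aspiration level. Under these assumptions a loss is never realized voluntarily. They study negative drift numerically and ask for an explicit condition under which the agent buys and then uses a stop-loss [11, Sect. 6.1]. They also list unequal exponents and negative aspiration levels as untreated [11, Sect. 7].

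We replace the power specification by a shape condition: the elasticity $xU'(x)/U(x)$ is non-increasing. With a positive aspiration level, mild regularity and an upper bound on the drift, the purchase region is then empty or an interval (Theorem 4.2). The setting of [11] is a special case.

The difficulty is that the exit value now has no closed form, and the entry payoff depends on two free boundaries that move with the purchase price. This payoff is generally not concave in natural scale. We show that it is strictly concave at every point where its tangent could be part of the value function. The proof rests on an identity for its curvature in terms of the two exit boundaries.

For power utilities the results are more specific. With equal exponents, two explicit cost thresholds separate the three regimes, including under negative drift (Proposition 5.1). If the loss exponent is smaller than the gain exponent, the purchase region can be disconnected, so the shape condition cannot be dropped (Proposition 5.2). A negative aspiration level can lead the agent to buy at low and at high prices, but not in between (Theorem 6.2).

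The sale decision alone is studied by Kyle et al. [9] and Henderson [5]. The latter finds the stop-loss rule for power utility, and our Lemma 3.1 extends that exit solution. Henderson et al. [6] and Hu and Zhou [7] treat exit under probability weighting. Realization utility models [1, 4, 8] allow repeated trades, but their scale invariance makes the purchase rule degenerate, as explained in [11]. Zhao, Tse and Zheng [13] consider a discounted entry-and-exit problem with general utility and develop a reinforcement learning approximation. Our concern is the exact shape of the solution of the undiscounted problem.

Section 2 states the problem and Section 3 reduces it to two concave majorants. Section 4 contains the main theorem, Section 5 the comparative statics, and Section 6 the extension to non-positive aspiration levels. Section 7 concludes. The curvature estimates are proved in the appendix.

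## 2 Problem description

On a filtered probability space satisfying the usual conditions, the price follows
$$dP_t=P_t(\mu\,dt+\sigma\,dB_t),\qquad \mu\in\mathbb R,\ \sigma>0.$$
Buying at price $p$ costs $\lambda p+\Psi$ and selling yields $\gamma p$, where $0<\gamma\le1\le\lambda$ and $\Psi\ge0$. The aspiration level is $R$. Put
$$Y=\gamma P,\qquad \xi=\lambda/\gamma,\qquad K=R+\Psi,\qquad \beta=1-2\mu/\sigma^2,\qquad h=\beta-1 .$$
Prices are quoted in units of $Y$ from now on. Negative drift means $\beta>1$. As in [11], the agent solves
$$\mathcal V(y)=\sup_{\tau\le\nu}\mathbb E_y\Big[U\big(Y_\nu\mathbf 1_{\{\nu<\infty\}}-(\xi Y_\tau+\Psi)\mathbf 1_{\{\tau<\infty\}}-R\big)\Big]\tag{2.1}$$
over stopping times with values in $[0,\infty]$. Never trading is worth $u_0:=U(-R)$.

**Assumption 2.1.** The function $U$ is continuous, concave on $\mathbb R_+$ and convex on $\mathbb R_-$, with $U(0)=0$. On $\mathbb R\setminus\{0\}$ it is $C^2$ with $U'>0$, and its elasticity $e(x)=xU'(x)/U(x)$ is non-increasing on this whole set. Moreover $\alpha:=e(0+)<1$.

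In particular, losses are at least as elastic as gains, a property postulated by Loewenstein and Prelec [10]. The power utility
$$U(x)=x^\alpha\ \ (x\ge0),\qquad U(x)=-k|x|^\eta\ \ (x<0),\qquad 0<\alpha<1,\ 0<\eta\le1,\ k>0,\tag{2.2}$$
satisfies the assumption exactly when $\eta\ge\alpha$. One may also use $1-\exp(-x^\alpha)$ or $\ln(1+x^\alpha)$ on gains, and $-\sum_ik_i|x|^{\eta_i}$ with $k_i>0$ and $\alpha\le\eta_i\le1$ on losses.

Let $r=-U''/U'$. Since $xe'=e(1-e-xr)$, Assumption 2.1 gives
$$xr(x)\ge1-e(x)\ge1-\alpha\quad(x>0),\qquad 0\le xr(x)\le1-e(x)\quad(x<0).\tag{2.3}$$
These inequalities also hold for (2.2) with any $\eta$.

**We assume $\beta\ge\alpha$ throughout.** For (2.2) this is necessary for a finite value. Otherwise, buying at once and selling at a level tending to infinity gives unbounded expected utility, as in [11].

## 3 The solution methods

### 3.1 The martingale method

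The process $Y^\beta$ is a positive martingale tending to zero, and we set $Y_\infty=0$. We use the following standard facts; see [2, 3].

Let $g$ be continuous on $[0,\infty)$, bounded below and of at most linear growth. Its smallest concave majorant $\bar g$ is continuous and non-decreasing, with $\bar g(0)=g(0)$. It is tangent to $g$ at each interior contact point where $g$ is differentiable. It is affine on each component of $\{\bar g>g\}$, and its slope on an unbounded component is $\limsup_{\theta\to\infty}g(\theta)/\theta$. For $\tau\le\nu$,
$$\mathbb E[g(Y_\nu^\beta)\mid\mathcal F_\tau]\le\bar g(Y_\tau^\beta).\tag{3.1}$$
Equality holds if $\nu$ is the first entrance of $Y^\beta$ into $\{\bar g=g\}$ from time $\tau$ on, provided $\bar g$ is constant on any unbounded component of $\{\bar g>g\}$.

### 3.2 Exit problem

Following [11], we first fix a reference point $H$ and consider $V(y,H)=\sup_\nu\mathbb E_y[U(Y_\nu-H)]$. We need the inequality
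$$\chi(z,v):=\frac{\beta z^h(v-z)}{v^\beta-z^\beta}>1-\frac{h(v-z)}{2z}\qquad(\beta>1,\ 0<z<v).\tag{3.2}$$
To see it, note that $1/\chi$ is the mean over $u\in[z,v]$ of $(u/z)^h\le\exp(h(u-z)/z)$. Hence $\chi\ge x/(\exp x-1)>1-x/2$, where $x=h(v-z)/z$.

**Lemma 3.1.** *Let $U$ satisfy Assumption 2.1 or be of the form (2.2). For $H>0$ there are $C^1$ functions $0\le a(H)<H<b(H)<\infty$ and $A(H)>0$ such that*
$$V(y,H)=U(a-H)+A(y^\beta-a^\beta)>U(y-H)\qquad(a<y<b),$$
*and $V(y,H)=U(y-H)$ otherwise. It is optimal to sell on leaving $(a,b)$, and*
$$U(b-H)-U(a-H)=A(b^\beta-a^\beta),\qquad U'(b-H)=\beta Ab^h,\qquad h+b\,r(b-H)>0.\tag{3.3}$$
*If $\beta\le1$, then $a=0$. If $\beta>1$, then*
$$a>0,\qquad U'(a-H)=\beta Aa^h,\qquad a|r(a-H)|\le h/2.\tag{3.4}$$

*Proof.* Let $\varphi(z^\beta)=U(z-H)$. Then $\varphi'(z^\beta)=U'(z-H)z^{-h}/\beta$, and $\varphi''(z^\beta)$ has the sign of $-h-zr(z-H)$. By (2.3), $\varphi''<0$ for $z>H$. If $\beta\le1$, then $\varphi$ is convex on $[0,H^\beta]$.

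For $0<z<H$, let $T(z)$ be the height at $H^\beta$ of the tangent to $\varphi$ at $z^\beta$. If $\beta\le1$, then $T\le0$. If $\beta>1$ and $T(z)\ge0$, then $e(z-H)\ge\chi(z,H)$. By (2.3) and (3.2) this gives $z|r(z-H)|\le h/2$, so $\varphi''(z^\beta)<0$ and $T'(z)<0$. Consequently $T>0$ on $(0,z)$, and $\varphi$ is concave on $[0,z^\beta]$.

Since $e\le\alpha<1$ on gains, $U'(0+)=\infty$, and so $\bar\varphi(H^\beta)>0$. Let $(a^\beta,b^\beta)$ be the component of $\{\bar\varphi>\varphi\}$ containing $H^\beta$, and let $A$ be the slope there.

We claim that $b<\infty$. The ratio $U(x)/x^\beta$ is non-increasing for $x>0$. Its limit $c$ is zero unless $U(x)=cx^\beta$ for all $x>0$, in which case $\beta=\alpha<1$. In both cases $\liminf_{\theta\to\infty}(\varphi(\theta)-c\theta)\ge0$. If $b=\infty$, then $A=c$, and $\bar\varphi(\theta)-c\theta$ equals the negative constant $\varphi(a^\beta)-ca^\beta$ for $\theta\ge a^\beta$. This is a contradiction.

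If $a>0$, tangency gives $T(a)>0$. Hence $a=0$ when $\beta\le1$. When $\beta>1$ we have $\varphi'(0+)=\infty$, which forces $a>0$. The function $\varphi$ is concave on either side of $(a^\beta,b^\beta)$, so there is no other component. This proves (3.3) and (3.4), and (3.1) gives the formula for $V$.

Conversely, take any solution of the equations in (3.3)–(3.4) with $a<H<b$, where $a=0$ if $\beta\le1$. It defines a line passing above $(H^\beta,0)$. By the shape properties above, replacing $\varphi$ by this line on $[a^\beta,b^\beta]$ produces $\bar\varphi$. The solution is therefore unique. The Jacobian in $(a,b,A)$, or in $(b,A)$ if $\beta\le1$, is triangular, and its diagonal is non-zero by the inequalities in (3.3)–(3.4). The implicit function theorem gives the $C^1$ dependence. ∎

Non-positive $H$ will arise only for (2.2) with $\alpha<\beta$. If $H=0$, or if $H<0$ and $\beta\ge1$, then $\varphi$ is concave and the agent sells at once. If $H<0$ and $\beta<1$, then $h+(1-\alpha)z/(z+|H|)$ increases from a negative to a positive value. Thus $\varphi$ is convex and then concave, and it is sublinear. By scaling, there are constants $c_0,A_0>0$ such that
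$$a=0,\qquad b=c_0|H|,\qquad V(y,H)=|H|^\alpha+A_0|H|^{\alpha-\beta}y^\beta\quad(y\le b),\tag{3.5}$$
with immediate sale above $b$.

### 3.3 Entry problem

Buying at price $y$ is worth
$$F(y):=V(y,H),\qquad\text{where } w=\xi y,\quad H=w+K.$$
An immediate sale is worth at most $U(-K)$, and so is any exit rule whose target is at most $w$. Hence
$$F(y)>U(-K)\quad\Longrightarrow\quad a(H)<y\le w<b(H).\tag{3.6}$$
Note also that $U(-K)\le u_0$. The *purchase region* is
$$\mathcal S=\{y>0:\mathcal V(y)=F(y)>u_0\}.$$
Put $\phi(y^\beta)=F(y)$ and $g=\max(\phi,u_0)$.

**Lemma 3.2.** *Suppose that Assumption 2.1 holds and $R>0$, or that $U$ is given by (2.2) with $\alpha<\beta$. Then $\mathcal V(y)=\bar g(y^\beta)$, and $\bar g$ is constant on any unbounded component of $\{\bar g>g\}$. The strategy*
$$\tau^*=\inf\{t\ge0:Y_t\in\mathcal S\},\qquad \nu^*=\inf\{t\ge\tau^*:Y_t\notin(a(H^*),b(H^*))\},\qquad H^*=\xi Y_{\tau^*}+K,\tag{3.7}$$
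*is optimal. If $\sup F>u_0$, then $\mathcal S=\{y>0:\bar g(y^\beta)=g(y^\beta)\}\ne\emptyset$.*

*Proof.* The function $F$ is continuous, with $F(0+)=U(-K)$. Only the passage through $H=0$ needs comment. For (2.2), equation (3.3) gives $b\le\beta H/(\beta-\alpha)$. Together with (3.5), this shows that the continuation interval shrinks to zero as $H\to0$.

Next we consider large $y$. Suppose $U(x)/x^\beta\to0$. For $H>0$ we have $U(z-H)\le z^\beta U(H)/H^\beta$ for all $z\ge0$, so $\limsup F(y)/y^\beta\le0$.

Otherwise $U(x)=cx^\beta$ on gains, $\beta=\alpha<1$ and $R>0$. With $k_H=|U(-H)|/H^\beta$,
$$\frac{F(y)}{y^\beta}\le A-k_H=\max_{x>0}\frac{cx^\beta-k_H((1+x)^\beta-1)}{(1+x)^\beta}.$$
The right side tends to zero if $k_H\to\infty$. If $k_H$ does not tend to infinity, monotonicity of $e$ forces $k_H$ to be a constant $k$. Then $F=Ay^\beta-kH^\beta$ with $A$ constant. The tangent to $\phi$ has intercept $-kKH^{\beta-1}$, which increases to $0>u_0$, so $\phi$ is concave. Either $\lim F(y)/y^\beta\le0$, or the tangents at all large points majorize $g$ and there is no unbounded component. This proves the assertion on unbounded components.

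Apply (3.1) first between $\tau$ and $\nu$, with the $\mathcal F_\tau$-measurable reference point, and then between $0$ and $\tau$. The objective in (2.1) is at most $\mathbb E_y[g(Y_\tau^\beta)]\le\bar g(y^\beta)$. Here $g(0)=u_0$ accounts for the event $\{\tau=\infty\}$.

If $\sup F\le u_0$, never trading attains this bound. Otherwise $\bar g>u_0$ on $(0,\infty)$. Positive contact points then exist, since $\bar g$ is not constant, and $\phi>u_0$ at each of them. Buying at the first contact point and selling optimally gives equality in both steps. ∎

## 4 Main results

Write $\mathcal D=y\,d/dy$. The tangent to $\phi$ at $y^\beta$ has slope $m$ and intercept $n$, given by
$$m=\frac{\mathcal DF}{\beta y^\beta},\qquad n=F-\frac{\mathcal DF}{\beta}.$$
With $Q:=\beta\mathcal DF-\mathcal D^2F$, we have
$$\mathcal Dm=-\frac{Q}{\beta y^\beta},\qquad \mathcal Dn=\frac Q\beta.\tag{4.1}$$
The following proposition, proved in the appendix, takes the place of a closed form for $F$.

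**Proposition 4.1.** *Let Assumption 2.1 hold and $K>0$. The set $\{y>0:F(y)>U(-K)\}$ is an open interval, possibly empty. On it $F$ is $C^2$, and*
$$m\ge0\ \text{ and }\ n\ge U(-K)\quad\Longrightarrow\quad Q>0.\tag{4.2}$$
*If $\beta\le1$, then $F$ is $C^2$ on $(0,\infty)$, and $m\ge0$ implies $Q>0$ at every $y>0$.*

**Theorem 4.2.** *Let Assumption 2.1 hold, with $\beta\ge\alpha$ and $R>0$.*

1. *If $\sup F\le u_0$, never trading is optimal and $\mathcal V\equiv u_0$.*
2. *Otherwise there are $0\le y_1<y_2\le\infty$ such that*
$$\mathcal S=\{y>0:F(y)>u_0,\ \ 0\le yF'(y)\le\beta(F(y)-u_0)\}=[y_1,y_2]\cap(0,\infty).$$
*Within $\{F>u_0\}$, the point $y_1$ is the unique solution of $yF'=\beta(F-u_0)$, with $y_1=0$ if there is none. Likewise $y_2$ is the unique solution of $F'=0$, with $y_2=\infty$ if there is none. The strategy (3.7) is optimal, and*
$$\mathcal V(y)=\begin{cases}u_0+(F(y_1)-u_0)(y/y_1)^\beta,&y<y_1,\\ F(y),&y_1\le y\le y_2,\\ F(y_2),&y>y_2.\end{cases}$$
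3. *In case 2, $y_1=0$ if and only if $\Psi=0$ and $\beta\le1$. The strategy executes a stop-loss with positive probability if and only if $\beta>1$.*

*Proof.* Part 1 follows from Lemma 3.2. For part 2, let
$$I=\{F>U(-K)\},\qquad \mathcal M=\{y\in I:m\ge0,\ n\ge u_0\}.$$
At a zero of $m$ in $I$ we have $n=F>U(-K)$, so $m'<0$ by (4.1) and (4.2). Hence $\{m\ge0\}$ is an initial subinterval of $I$. On this subinterval, $n'>0$ wherever $n\ge u_0$. It follows that $\mathcal M$ is an interval, on which $m$ strictly decreases and $n$ strictly increases.

At a point of $\mathcal S$ the tangent to $\phi$ majorizes $g\ge u_0$ on $[0,\infty)$. Thus $\mathcal S\subset\mathcal M$. Between two points of $\mathcal S$, the function $\phi$ is therefore concave, and substituting it for $\bar g$ there leaves a concave majorant of $g$. By minimality, $\mathcal S$ is an interval. It is closed in $(0,\infty)$, and we call its endpoints $y_1\le y_2$.

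Lemma 3.2 now gives the formula for $\mathcal V$. Tangency gives $n(y_1)=u_0$ if $y_1>0$, and $m(y_2)=0$ if $y_2<\infty$. These cannot hold at the same point of $\mathcal S$, so $y_1<y_2$. Strict monotonicity of $m$ and $n$ on $\mathcal M$ shows that $\mathcal M=\mathcal S$. Every solution of $n=u_0$ or $m=0$ in $\{F>u_0\}$ belongs to $\mathcal M$, and so is the corresponding endpoint.

For part 3, suppose $\Psi>0$ or $\beta>1$. Then $F\le u_0$ near zero, by $F(0+)<u_0$ in the first case and by (3.6) in the second. Hence $y_1>0$. Suppose instead that $\Psi=0$, $\beta\le1$ and $y_1>0$. By the last statement of Proposition 4.1, $\phi$ is strictly concave on $[0,y_1^\beta]$. This gives $n(y_1)>\phi(0)=u_0$, a contradiction.

Finally, $Y$ reaches $\mathcal S$ with positive probability, and the purchase price lies in $(a,b)$ by (3.6). The lower boundary $a$ is positive exactly when $\beta>1$. ∎

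The agent thus follows "buy high, sell higher" below $y_1$ and "buy low, sell high" above $y_2$, adding a stop-loss when the drift is negative. With non-negative drift, waiting for a higher price requires a fixed fee. With negative drift, a trading agent waits at low prices even when there is no fee.

## 5 Comparative statics of the purchase region

Consider first (2.2) with $\eta=\alpha$. By scaling, $a=c_1H$ and $b=c_2H$, where $(c_1,c_2,A_1)$ is the unique solution of (3.3)–(3.4) for $H=1$. In particular $c_1=0$ if $\beta\le1$. Define
$$C_1=A_1c_1^\beta+k(1-c_1)^\alpha,\qquad \xi_1=(A_1/C_1)^{1/\beta},$$
$$\xi_2=\sup_{c_1<z\le1/\xi_1}\ \frac1z\left[1-\Big(1+\frac\Psi R\Big)\Big(\frac{C_1-A_1z^\beta}{k}\Big)^{1/\alpha}\right].$$

**Proposition 5.1.** *Let $U$ be given by (2.2) with $\eta=\alpha\le\beta$, and let $R>0$. Then $1<\xi_1<\xi_2\le\infty$, and:*

1. *if $\xi\le\xi_1$, then $\mathcal S$ is a half-line;*
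2. *if $\xi_1<\xi<\xi_2$, then $\mathcal S$ is a non-empty bounded interval, and $y_2$ is proportional to $R+\Psi$;*
3. *if $\xi\ge\xi_2$, then $\mathcal S$ is empty.*

*In particular, the optimal strategy (3.7) buys and later executes a stop-loss with positive probability if and only if $\mu<0$ and $\lambda/\gamma<\xi_2$.*

*Proof.* On $[c_1,c_2]$ we have $V(z,1)=A_1z^\beta-C_1$. This is negative at $c_1$ and positive at $1$, so its zero $1/\xi_1$ lies in $(c_1,1)$. As $z\uparrow1/\xi_1$, the bracket defining $\xi_2$ equals $1-o(1/\xi_1-z)$, because $\alpha<1$. Hence $\xi_2>\xi_1$.

As $y$ increases, $z=y/H$ increases through $(0,1/\xi)$, and
$$F(y)=K^\alpha\,V(z,1)\,(1-\xi z)^{-\alpha}.$$
If $\xi<\xi_1$, then $F\to\infty$. If $\xi=\xi_1$, then $F<0$ and $F\to0>u_0$. In both cases $\sup F$ exceeds $u_0$ and is not attained, so $y_2=\infty$.

If $\xi>\xi_1$, then $F\to-\infty$ and $\mathcal S$ is bounded. By (3.6), it is non-empty exactly when
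$$K^\alpha(C_1-A_1z^\beta)<kR^\alpha(1-\xi z)^\alpha\qquad\text{for some }z\in(c_1,1/\xi).$$
This rearranges to $\xi<\xi_2$. Finally, $y_2$ maximizes $F$, and $F/K^\alpha$ depends on $(y,K)$ only through $y/K$. ∎

This answers the question in [11, Sect. 6.1]. Since $\xi_1>1$, sufficiently small proportional costs lead to trading, however negative the drift and however large the fee. Part 2 shows that the effect found in [11], that a higher fee raises the upper purchase boundary, persists under negative drift.

As a check, take $\alpha=0.5$, $k=2.25$, $\Psi=R$ and $\beta=1.4$. Then $\xi_2\approx1.108$. This agrees with the numerical finding in [11] that, for $\xi\approx1.105$, trading ceases near $\beta=1.4$.

With unequal exponents, the behaviour at high prices no longer depends on the size of the proportional costs, once these are positive.

**Proposition 5.2.** *Let $U$ be given by (2.2), with $\beta>\alpha$ and $R>0$.*

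1. *If $\eta>\alpha$ and $\xi>1$, then $\mathcal S$ is bounded.*
2. *If $\eta<\alpha$, then $\mathcal S$ is unbounded for all costs. It is disconnected for $\Psi=0$, a suitable $\xi>1$ and all sufficiently small $R$.*

*Hence, for fixed $(\alpha,\eta,k,\beta)$, the purchase region is connected for all costs and all $R>0$ if and only if $\eta\ge\alpha$.*

*Proof.* Let $\xi>1$ and $\xi'=(1+\xi)/2$. For any $\nu$, Jensen's and Markov's inequalities give $\mathbb E_y[Y_\nu^\alpha]\le y^\alpha$ and $\mathbb P_y[Y_\nu\ge\xi'y]\le\xi'^{-\beta}$. Therefore
$$F(y)\le y^\alpha-c'y^\eta,\qquad c'=k(1-\xi'^{-\beta})(\xi-\xi')^\eta>0.\tag{5.1}$$
This proves part 1.

Let $\eta<\alpha$. For any $\xi\ge1$, selling at $2\xi y$ shows that, for large $y$,
$$F(y)\ge(2\xi)^{-\beta}(\xi y-K)^\alpha-k(\xi y+K)^\eta\to\infty.$$
By Lemma 3.2, $\mathcal S$ is unbounded.

Now take $\Psi=0$. Buying at $LR$ and selling at the reference point gives
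$$F(LR)-u_0\ge c''kR^\eta,\qquad c''=1-\Big[1-\Big(\frac L{\xi L+1}\Big)^\beta\Big](\xi L+1)^\eta .$$
Since $\eta<1$, we have $c''>0$ for $\xi=1$ and large $L$. Fix such an $L$, and then $\xi>1$ for which $c''$ is still positive. By (5.1), there is $y_0>0$ with $F(y_0)<u_0$ for all small $R$. Thus $y_0\notin\mathcal S$.

Suppose $y_1:=\inf\mathcal S\ge y_0$. Then
$$\bar g'(0+)=\frac{F(y_1)-u_0}{y_1^\beta}\le y_0^{\alpha-\beta}+kR^\eta y_0^{-\beta}.$$
But concavity gives $\bar g'(0+)\ge c''kL^{-\beta}R^{\eta-\beta}$, which tends to infinity as $R\downarrow0$. So, for small $R$, the set $\mathcal S$ has points on both sides of $y_0$. The final assertion follows from this and Theorem 4.2. ∎

## 6 Extension to non-positive aspiration levels

When $K<0$, a cheap purchase leaves the agent in the domain of gains whatever happens afterwards. This can create a second range of attractive prices. The next proposition is proved in the appendix.

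**Proposition 6.1.** *Let $U$ be given by (2.2) with $\eta\ge\alpha$ and $\beta>\alpha$, and let $K\le0$. Then $\{y>0:F(y)>U(-K)\}=I_-\cup I_+$, where $I_\pm$ are open intervals, possibly empty, on which $\pm H>0$. The interval $I_-$ is empty unless $K<0$ and $\beta<1$. On both intervals $F$ is $C^2$ and (4.2) holds.*

**Theorem 6.2.** *Let $U$ be given by (2.2) with $\eta\ge\alpha$ and $\beta>\alpha$, and let $R\le0$. The strategy (3.7) is optimal, and:*

1. *if $K\ge0$ or $\beta\ge1$, parts 1 and 2 of Theorem 4.2 hold;*
2. *if $K<0$ and $\beta<1$, then $\mathcal S$ is a union of at most two intervals;*
3. *if, in case 2, $\Psi=0$ and $F$ is unbounded above (for example, if $\xi=1$ and $\eta=\alpha$), then $\mathcal S=(0,y']\cup[y'',\infty)$ with $0<y'<|R|/\xi<y''<\infty$.*

*Proof.* Optimality is Lemma 3.2. Beyond that lemma, the proof of parts 1 and 2 of Theorem 4.2 uses only that $I$ is an interval on which (4.2) holds. Propositions 4.1 and 6.1 therefore give part 1. The same argument, applied to $I_-$ and $I_+$ separately, shows that each meets $\mathcal S$ in an interval. This gives part 2.

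In part 3, $\mathcal S$ is unbounded by Lemma 3.2, and it omits the price $|R|/\xi$, at which $H=0$. It remains to show that $\inf\mathcal S=0$. Put $M=A_0|R|^{\alpha-\beta}$. By (3.5) and $\beta<1$, we have $(F(y)-u_0)/y^\beta\to M$ as $y\downarrow0$. Hence $\bar g'(0+)\ge M$. On the other hand,
$$F(y)<V(y,R)\le u_0+My^\beta\qquad(y>0).$$
A smallest positive contact point would thus give $\bar g'(0+)<M$, which is impossible. In the stated example, $F=H^\alpha V(y/H,1)\to\infty$ because $V(1,1)>0$. ∎

## 7 Concluding remarks

For a positive aspiration level, the interval form of the purchase rule follows from monotonicity of the elasticity of $U$, and it survives negative drift. Reversing the order of the two exponents, or making the aspiration level negative, can split the purchase region.

We have not bounded the number of purchase intervals when $\eta<\alpha$, and we treat $R\le0$ only for power utilities. Fixed exit fees, repeated trades and probability weighting are not covered.

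## A Appendix

Assumption 2.1 is in force throughout.

### A.1 A curvature identity

Fix $H>0$, and write $z_+=b$, $z_-=a$ and $X_\pm=z_\pm-H$. The symbols $U_\pm,U'_\pm,r_\pm,e_\pm$ denote values at $X_\pm$. Primes on $A$, $X_\pm$ and $\omega$ denote derivatives in $H$. Set
$$\omega=-\frac{A'}A,\qquad \pi=\frac{U_+}{U_+-U_-}\in(0,1),\qquad \kappa_\pm=h+z_\pm r_\pm,$$
and define the affine functions
$$\ell(v)=\omega v-h,\qquad d_\pm(v)=r_\pm(z_\pm-v)-\ell(v).$$
By Lemma 3.1, $\kappa_+>0$. Also $\kappa_-\ge h/2$ if $\beta>1$, and $\kappa_-=h$ if $\beta\le1$.

**Lemma A.1.**

1. *We have $\omega H=\beta-\pi e_+-(1-\pi)e_-$, $d_\pm(0)=\kappa_\pm$ and $d_+(H)\ge0\ge d_-(H)$.*
2. *If $\beta>1$, then $\ell(a)<0<\ell(b)$. If $\beta\le1$, then $\ell(b)=1-\beta U'_-/U'_+\ge1-e_-$, with strict inequality if $e_+<\beta$.*
3. *We have $X_+'=\ell(b)/\kappa_+\ge0$. Moreover $X_-'=\ell(a)/\kappa_-<0$ if $\beta>1$, and $X'_-=-1$ otherwise.*

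*Proof.* The equations (3.3)–(3.4), and the derivative of the first of them, give
$$\beta(U_+-U_-)=bU'_+-aU'_-,\qquad \omega(U_+-U_-)=U'_+-U'_-.\tag{A.1}$$
In particular $\omega$ is $C^1$, and
$$1-\ell(H)=\beta-\omega H=\pi e_++(1-\pi)e_-\in[e_+,e_-].$$
Part 1 follows from (2.3).

If $\beta>1$, Cauchy's mean value theorem gives $\omega=\beta(b^h-a^h)/(b^\beta-a^\beta)=h/z$ for some $z\in(a,b)$. If $\beta\le1$, the formula for $\ell(b)$ follows from (A.1). Since $X_+U'_+=e_+U_+\le\beta U_+$, we then have
$$\beta HU'_-=-\beta e_-U_-=e_-(bU'_+-\beta U_+)\le e_-HU'_+.$$
This proves part 2. Part 3 follows by logarithmic differentiation of $U'_\pm=\beta Az_\pm^h$ at a positive boundary. ∎

Now suppose $a<y<b$, with $w=\xi y$ and $H=w+K$. Put $s=\omega w$, so that $\ell(w)=s-h$. We have $F=U_\pm+A(y^\beta-z_\pm^\beta)$ for either sign. Differentiating, using smooth fit and $\mathcal DH=w$, gives
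$$\mathcal DF=(z_\pm-w)U'_\pm+(1-\ell(w))(F-U_\pm).\tag{A.2}$$
Thus $F$ is $C^2$ here. Since $z_\pm-w=X_\pm+K$, a second differentiation gives
$$Q=s\,\mathcal DF+wX'_\pm U'_\pm d_\pm(w)+w(\omega+w\omega')(F-U_\pm).\tag{A.3}$$

Let $q=(y^\beta-a^\beta)/(b^\beta-a^\beta)\in(0,1)$, so that $F=qU_++(1-q)U_-$. Averaging the two versions of (A.3) yields
$$Q=s\,\mathcal DF+w\big[qX'_+U'_+d_+(w)+(1-q)X'_-U'_-d_-(w)\big].\tag{A.4}$$
Subtracting them yields, at $v=w$,
$$(\omega+v\omega')(U_+-U_-)=X'_+U'_+d_+(v)+|X'_-|U'_-d_-(v).\tag{A.5}$$
The computation places no restriction on the sign of $K$. For fixed $H$ we may therefore take $\xi=1$ and any $w\in(a,b)$. Both sides of (A.5) are affine in $v$, so it holds for all real $v$.

### A.2 The sign of the curvature

We consider points with $H>0$ at which
$$a<y\le w<b,\qquad \mathcal DF\ge0,\qquad \beta F-\mathcal DF\ge\beta U(-K).\tag{A.6}$$
We abbreviate $\ell=\ell(w)$ and put $j=1-w/b\in(0,1)$. Since $d_+$ is affine,
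$$d_+(w)=j\kappa_+-(1-j)\ell(b).\tag{A.7}$$

**Lemma A.2.** *If $K>0$, then (A.6) implies $Q>0$. When $\beta\le1$, the last condition in (A.6) is not needed.*

*Proof.* Here $0<w<H$, so $d_+(w)>0$ by Lemma A.1. There are three cases.

*Case 1: $\omega\ge0$ and $d_-(w)\le0$.* We have $\ell(b)>0$, by Lemma A.1 if $\beta\ge1$ and by $\ell(b)\ge-h$ if $\beta<1$. All terms in (A.4) are non-negative, and the term containing $d_+$ is positive.

*Case 2: $\omega<0$.* By Lemma A.1, $\beta<1$, and so $a=0$. Put $\epsilon=-\omega b>0$. Then $\ell(b)=1-\beta-\epsilon$, and Lemma A.1 gives
$$\epsilon\le e_--\beta\le1-\beta,\qquad U'_-/U'_+=(\beta+\epsilon)/\beta.$$
Averaging (A.2) gives $\mathcal DF=q(b-w)U'_+-(1-q)wU'_-$. Hence (A.4) becomes
$$\frac Qw=qU'_+\Big[-j\epsilon+\frac{\ell(b)d_+(w)}{\kappa_+}\Big]+(1-q)U'_-\big[1-\beta-|r_-|w\big].$$
By (2.3), the second bracket is at least $e_--\beta\ge\epsilon$.

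For the first bracket, (2.3) gives $r_+(b-w)\ge1-\beta$, so $d_+(w)\ge(1-j)\epsilon$. By (A.7), this implies $j\kappa_+\le d_+(w)(1-\beta)/\epsilon$. The first bracket is therefore at least $-j\epsilon^2/(1-\beta)$. Finally, $q\le(1-j)^\beta\le1-\beta j$. Thus
$$\frac{Q}{wU'_+}>-\frac{j\epsilon^2}{1-\beta}+j\epsilon(\beta+\epsilon)=j\epsilon\beta\Big(1-\frac\epsilon{1-\beta}\Big)\ge0.$$

*Case 3: $\omega\ge0$ and $d_-(w)>0$.* Since $d_-(H)\le0$, we must have $\kappa_-=d_-(0)>0$. Thus $\beta>1$ and $\omega>0$. Let $w_0\in(w,H]$ be the zero of $d_-$, and put
$$\delta=1-w/w_0=d_-(w)/\kappa_->0.$$
By (A.5), $\omega+w_0\omega'\ge0$, and hence $\omega+w\omega'\ge\omega\delta$.

Let $\Phi=(F-U_-)/((w-a)U'_-)>0$. Using (A.2), (A.3) and $w\ell(a)=a\ell-h(w-a)$, we obtain
$$\frac{Q}{(w-a)U'_-}\ge s\big((1-\ell)\Phi-1\big)+\delta(s\Phi-h)+\frac{\delta a\ell}{w-a}.\tag{A.8}$$
The first term is non-negative because $\mathcal DF\ge0$. By (A.2), (A.6) and convexity of $U$ on losses,
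$$(w-a)U'_-(s\Phi+1)=\beta F-\mathcal DF-\beta U_-\ge\beta\big(U(-K)-U_-\big)\ge\beta(w-a)U'_-.$$
Thus $s\Phi\ge h$, strictly if $r_-\ne0$.

If $\ell>0$, the last term of (A.8) is positive. If $\ell=0$, then $d_-(w)>0$ forces $r_-\ne0$, and the middle term is positive.

Suppose $\ell<0$. The first term of (A.8) is at least $(1-\ell)h-s=\beta|\ell|$. It therefore suffices to prove $\delta a/(w-a)<\beta$. Since $y\le w$, we have $\Phi\le1/\chi(a,w)$, and so $s\ge h\chi(a,w)$. By (3.2),
$$|\ell|=h-s<\frac{h^2(w-a)}{2a}.$$
Together with (3.4), this gives
$$\frac{a\,d_-(w)}{w-a}=a|r_-|+\frac{a|\ell|}{w-a}<\frac h2+\frac{h^2}2=\frac{\beta h}2\le\beta\kappa_-,$$
which is the required inequality. ∎

**Lemma A.3.** *Let $U$ be given by (2.2) with $\eta\ge\alpha$ and $\beta>\alpha$. Suppose that $K<0$, or that $K=0$ and $\eta>\alpha$. Then (A.6) implies $Q>0$.*

*Proof.* Now $H\le w<b$ and $d_+(b)=-\ell(b)<0$. Hence $d_+$ has a zero $w_1\in[H,b)$.

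The affine function $\pi d_++(1-\pi)d_-$ vanishes at $H$. It is positive at $0$: this is clear for $\beta>1$, while for $\beta\le1$ we have $\pi=\beta X_+/(\alpha b)$ and the value is $h+\pi br_+=\beta/\alpha-1$. It is therefore non-positive on $[H,\infty)$, which gives
$$d_-\le0\quad\text{on }[H,w_1].\tag{A.9}$$
By (A.5), $\omega+w_1\omega'\le0$. Writing $d=d_+(w)$ and $\delta=d/\kappa_+=1-w/w_1$, we obtain $\omega+w\omega'\le\omega\delta$.

Introduce
$$\zeta=\frac{|K|}{X_+}\in[0,1),\qquad \rho=r_+(b-w)=(1-\alpha)(1-\zeta),$$
$$\Phi=\frac{U_+-F}{(b-w)U'_+},\qquad \Lambda=\frac{wX'_+}{b-w}>0,\qquad Z=\beta-(1-\rho)(1+s\Phi).$$
We have $d=h+\rho-s$ and $j\kappa_+=hj+\rho$, and (A.7) gives $\delta=j(1-\Lambda)$. With these relations, (A.2) and (A.3) yield
$$\begin{aligned}\frac Q{(b-w)U'_+}&\ge s\big(1-(1-\ell)\Phi\big)+\Lambda d-s\delta\Phi\\&=\Lambda Z-s(1-\Lambda)\big((1+\beta j)\Phi-1\big).\end{aligned}\tag{A.10}$$

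We determine the signs on the right. The factor $1-\Lambda$ has the sign of $d$. Since $y\le w$ and $(1-j)^\beta<1/(1+\beta j)$,
$$\Phi\ge\frac{1-(1-j)^\beta}{\beta j}>\frac1{1+\beta j}.$$
The last condition in (A.6) gives
$$1+s\Phi\le\frac{\beta(1-\zeta^\alpha)}{\alpha(1-\zeta)}\le\frac\beta{1-\rho}.$$
The second inequality follows from $\zeta^{1-\alpha}\le\alpha+(1-\alpha)\zeta$, and it is strict for $\zeta>0$. Hence $Z\ge0$, and $Z>0$ if $K<0$.

Four cases remain.

- If $sd<0$, then (A.10) gives $Q>0$.
- If $d=0$, then $K<0$, because $K=0$ would give $d=(1-\pi)(\eta-\alpha)>0$. Again (A.10) gives $Q>0$.
- If $d>0$ and $s\ge0$, then $w<w_1$, and (A.4) with (A.9) gives $Q>0$.
- If $d<0$ and $s\le0$, then $1-\ell=\beta-s>0$, and $\mathcal DF\ge0$ gives $\Phi\le1/(1-\ell)$. It follows that $Z\le\beta d/(1-\ell)<0$, so this case cannot occur. ∎

### A.3 Proofs of Propositions 4.1 and 6.1

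**Lemma A.4.** *Suppose $K>0$, or that $U$, $\beta$ and $K$ are as in Lemma A.3. Then $I_+=\{y>0:H>0,\ F(y)>U(-K)\}$ is an open interval, possibly empty.*

*Proof.* By the monotonicity of $X_\pm$ in Lemma A.1, the set
$$\mathcal W=\{w>\max(0,-K):X_-(w+K)<-K<X_+(w+K)\}$$
is an open half-line or is empty. For $w\in\mathcal W$ and $H=w+K$, we have $V(a,H)<U(-K)<V(w,H)$. So there is a unique $\hat y(w)\in(a,w)$ with $V(\hat y(w),H)=U(-K)$, and it is continuous in $w$. Put $\hat\xi(w)=w/\hat y(w)>1$. By (3.6),
$$y\in I_+\iff \xi y\in\mathcal W\ \text{ and }\ \hat\xi(\xi y)>\xi.$$

If $I_+$ is not an interval, $\hat\xi$ has a local minimum at some $w_*\in\mathcal W$. Consider the model with cost ratio $\xi_*=\hat\xi(w_*)>1$ and the same $K$. Its entry payoff has a local minimum at $\hat y(w_*)$, with value $U(-K)$. At this point (A.6) holds and $Q\le0$. This contradicts Lemma A.2 or Lemma A.3. ∎

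*Proof of Proposition 4.1.* Combine (3.6) with Lemmas A.2 and A.4. If $\beta\le1$, then $0=a<y\le w<H<b$ for every $y>0$, which gives the last statement. ∎

*Proof of Proposition 6.1.* If $K=0$ and $\eta=\alpha$, then $F(y)=F(1)y^\alpha$ and $Q=\alpha(\beta-\alpha)F$, so the result is immediate. In all other cases, the claims on $I_+$ follow from (3.6) and Lemmas A.3 and A.4.

For $H\le0$, the agent sells at once unless $H<0$ and $\beta<1$. In that case put $x=w/|H|$, which increases with $y$, and let $\bar y$ be the price at which $x=c_0$. By (3.6), $I_-\subset(0,\bar y)$ and $F(\bar y)\le U(-K)=F(0+)$.

On $(0,\bar y)$, formula (3.5) gives $F=|H|^\alpha(1+A_0\xi^{-\beta}x^\beta)$. Using $\mathcal D|H|=-x|H|$ and $\mathcal Dx=x(1+x)$, we find
$$\frac{Q}{x|H|^\alpha}=\alpha(1-\alpha)(x+x_2)-A_0\xi^{-\beta}(\beta-\alpha)(1+\beta-\alpha)\,x^\beta(x+x_1),$$
where
$$x_1=\frac{1+\beta}{1+\beta-\alpha}>1>x_2=\frac{1-\beta}{1-\alpha}.$$
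The elasticity of $x^\beta(x+x_1)/(x+x_2)$ is
$$\beta-\frac{x(x_1-x_2)}{(x+x_1)(x+x_2)}>\beta-\frac{x_1-x_2}{x_1+x_2}>0,$$
because $x_1/x_2<(1+\beta)/(1-\beta)$. Hence $Q$ is positive near zero and changes sign at most once. In other words, $\phi$ is concave and then possibly convex on $[0,\bar y^\beta]$.

Since $\phi(\bar y^\beta)\le\phi(0)$, the set $\{\phi>\phi(0)\}$ is an initial subinterval of $(0,\bar y^\beta)$. Thus $I_-$ is an interval. Finally, suppose $m(y)\ge0$ and $Q(y)\le0$ at some $y\in I_-$. Then $\phi$ is convex and non-decreasing on $[y^\beta,\bar y^\beta]$, so $F(y)\le F(\bar y)\le U(-K)$. This contradiction proves (4.2) on $I_-$. ∎
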